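\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cube}{\{\pm1\}^n}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Semidefinite Formulations with Finite Integrality Gap:\\ An exponential lower bound for parity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relaxation of a binary program can be used to find feasible solutions as soon as its integrality gap is finite, however large that gap is. We prove that even a finite gap can be out of reach of semidefinite programming. For infinitely many $N$ we give an explicit system of linear equations modulo $2$ in $N$ binary variables for which every semidefinite formulation with finite integrality gap over nonnegative costs has size $2^{\Om{}ega(N^{1/85})}$. The formulation must be independent of the costs, but it may use auxiliary variables and arbitrary real coefficients. No complexity assumption is needed. The underlying result is an explicit matrix $M$ of rank at most $N$, with positive integer entries, such that $M-\varepsilon J$ has positive semidefinite rank $2^{\Omega(N^{1/85})}$ for \emph{every} $\varepsilon\in(0,1]$, where $J$ is the all-ones matrix. We deduce exponential lower bounds for monotone semidefinite programs, and for finite-gap semidefinite formulations of the traveling salesman problem with arbitrary nonnegative costs.
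\end{abstract}

\section{Introduction}

In this paper we ask which binary Integer Programs (IPs) have a compact convex relaxation with a finite integrality gap. Finiteness is the weakest guarantee one can ask of a relaxation, and it is already useful. Carr, Haddadan and Phillips~\cite{CHP} showed that it suffices for finding a feasible solution in polynomial time (their DomToIP algorithm). It also suffices for decomposing a scaled fractional point into feasible solutions (their Fractional Decomposition Tree algorithm). This is a constructive counterpart, with a larger factor, of a theorem of Goemans~\cite{Goemans} and of Carr and Vempala~\cite{CV}.

When a formulation has an infinite gap, the natural response is to reformulate. One adds cuts, adds variables, or passes from linear programming (LP) to semidefinite programming (SDP). If feasibility is NP-hard we do not expect this to succeed. If feasibility is easy, one may hope that it always does, since a gap of any size would do. We show that it does not, even for linear equations modulo $2$.

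We now state the model. A set $P\subseteq\R^N$ has \emph{size} at most $r$ if
\begin{equation}\label{eq:lift}
P=\{L(Z)\;:\;Z\succeq0,\ Z\in\mathcal A\},
\end{equation}
where $\mathcal A$ is an affine space of real symmetric $r\times r$ matrices and $L$ is an affine map. An LP with $r$ inequalities, and any number of equations and auxiliary variables, corresponds to diagonal $Z$.

\begin{definition}
A \emph{semidefinite formulation} of $S\subseteq\{0,1\}^N$ is a set $P$ of the form \eqref{eq:lift} with $S\subseteq P\subseteq[0,1]^N$. Its \emph{integrality gap} is the least $g$ such that $\min_{x\in S}cx\le g\cdot\inf_{x\in P}cx$ for all $c\ge0$. The gap is infinite if there is no such $g$.
\end{definition}

Lower bounds on size go through factorizations of slack matrices~\cite{Yann,FMPTW,GPT}. The \emph{positive semidefinite (psd) rank} of a matrix $M$ is the least $r$ for which $M_{ij}=\tr(A_iB_j)$ with $r\times r$ matrices $A_i,B_j\succeq0$. Suppose $M$ lists the costs of some feasible solutions under some $0/1$ cost vectors with positive optimum. A small formulation with gap $g$ then gives a small factorization of $M-\varepsilon J$ with $\varepsilon=1/g$. To exclude every finite gap we need a bound that does not depend on $\varepsilon$.

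For $\varepsilon$ that is not too small, much is known. G\"o\"os, Jain and Watson~\cite{GJW} and Kothari, Meka and Raghavendra~\cite{KMR} proved exponential bounds for LPs. Lee, Raghavendra and Steurer~\cite{LRS} proved the first superpolynomial bounds for SDPs for explicit problems. Kothari and Lin~\cite{KL} and Pelleriti and Pokutta~\cite{PP} recently obtained exponential bounds for approximate SDPs. These arguments compare $\varepsilon$ with an error term, and their bounds vanish as $\varepsilon\to0$. For objectives of both signs, a bound at every finite factor can follow from a bound for exact formulations~\cite{BFPS}, but that argument does not apply to nonnegative costs.

Arbitrarily small $\varepsilon$ is a different regime. Oliveira and Pudl\'ak~\cite{OP} and Hrube\v s~\cite{Hrubes} studied it for LPs, where it already captures monotone circuits and monotone span programs over the reals. They asked for an explicit superpolynomial lower bound; see Part~\cite{Part} for a recent account. Sheshadri~\cite{Shesh} proved lower bounds for circuits of LPs when the bit length of the data is charged. For SDPs the regime is wider still, since a program with small integer coefficients can produce doubly exponentially small numbers. We know of no earlier superpolynomial lower bound for SDPs, for an explicit problem, that holds for all $\varepsilon>0$.

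\subsection{Theory Contributions}

Our main theorem concerns an IP of the form $\min\{cx: x\in\{0,1\}^N,\ Ax\equiv d \pmod 2\}$. We define the system in Section~\ref{sec:system}.

\begin{thm}\label{thm:main}
For infinitely many $N$ there is a solvable system of linear equations modulo $2$, constructible in polynomial time, whose solution set $S\subseteq\{0,1\}^N$ has the following property for some $n=\Omega(N^{1/85})$. For every semidefinite formulation $P$ of $S$ of size at most $2^n-3$ there is $c\in\{0,1\}^N$ with
\[
\min_{x\in P}cx=0\qquad\text{and}\qquad\min_{x\in S}cx\ge1 .
\]
In particular, the integrality gap of $P$ is infinite.
\end{thm}

A finite approximation factor is easy to obtain for this IP. Sort the variables by cost, and use Gaussian elimination to find the shortest prefix that supports a solution. That solution costs at most $N$ times the optimum. So the task that DomToIP performs is in polynomial time here, although no compact semidefinite formulation has the finite gap that DomToIP relies on.

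Theorem~\ref{thm:main} follows from a bound on psd rank. The matrix $M$ is defined in \eqref{eq:M}. It has rank at most $N$ and positive integer entries.

\begin{thm}\label{thm:rank}
With $n$ as in Theorem~\ref{thm:main}, the matrix $M-\varepsilon J$ has psd rank at least $2^n$ for every $\varepsilon\in(0,1]$.
\end{thm}

Here is an outline of the proof. A row and a column of $M$ determine an assignment $z\in\cube$, and the entry $\viol(z)$ counts the equations of an unsatisfiable parity system that $z$ violates. A factorization writes $\viol$ as a sum of squares, one of which is the constant $\varepsilon$. There is a pseudo-expectation under which $\viol$ is zero. Approximate positivity shows that, under it, each square is small compared with the largest value the squares take. This says nothing about a tiny $\varepsilon$.

We make the estimate improve itself. We extend every row factor and every column factor \emph{exactly} to a polynomial of low degree, whose values are bounded combinations of true factors. Let $p$ be the largest pseudo-norm of a product of two such polynomials. The column polynomials let us subtract the part of each square that the pseudo-expectation cannot see. What remains is at most $2^{O(n)}p$ at every point. Applying approximate positivity to this remainder gives $p\le p/2$. Hence $p=0$, which is impossible when $\varepsilon>0$.

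To obtain polynomials on both sides, we give each side a pointer and a table of signs, and each pointer reads the table of the other side. For one well chosen pair of tables, each table looks random to the factors of the other side.

\subsection{Applications}

We prove three consequences in Section~\ref{sec:apps}. The first is an unconditional counterpart of the theorem of Sahni and Gonzalez~\cite{SG} on the Traveling Salesman Problem (TSP). The costs here need not be metric.

\begin{corollary}\label{cor:tsp}
There is $\delta>0$ such that, for infinitely many $\nu$, every semidefinite formulation of the set of tours on $\nu$ cities that has finite integrality gap has size at least $2^{\nu^\delta}$.
\end{corollary}

The second shows that branching does not help, provided the branching is independent of the costs.

\begin{corollary}\label{cor:union}
Let $S$ and $n$ be as in Theorem~\ref{thm:main}. Suppose $S\subseteq P_1\cup\dots\cup P_K\subseteq[0,1]^N$, each $P_j$ has size at most $r$, and the union has finite integrality gap. Then $K(r+1)\ge2^n$.
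\end{corollary}

For the third, say that a set $P\subseteq[0,1]^N$ of the form \eqref{eq:lift} is a \emph{monotone semidefinite program} for $f:\{0,1\}^N\to\{0,1\}$ if $f(y)=1$ exactly when $y$ dominates a point of $P$. The linear case is, up to polynomial factors, the model of~\cite{OP,Hrubes}.

\begin{corollary}\label{cor:monotone}
Let $S$ and $n$ be as in Theorem~\ref{thm:main}, and let $f(y)=1$ exactly when $y$ dominates a point of $S$. Then $f$ is computable in polynomial time, and every monotone semidefinite program for $f$ has size at least $2^n-2N-2$.
\end{corollary}

\subsection{Contribution summary}
\begin{itemize}
\item We give a binary IP, with feasibility in polynomial time, for which every cost-independent semidefinite formulation with finite gap has size $2^{N^{\Omega(1)}}$.
\item We prove a psd rank lower bound that is the same at every shift $\varepsilon\in(0,1]$.
\item We show how to extend small matrix factors exactly to low-degree polynomials, and how this turns an approximate estimate into an exact one.
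\item We derive lower bounds for the non-metric TSP, for unions of formulations, and for monotone semidefinite programs.
\end{itemize}

\section{A Hard System of Parity Equations}\label{sec:system}

In this section we define $S$ and $M$, reduce Theorem~\ref{thm:main} to Theorem~\ref{thm:rank}, and recall the pseudo-expectation. As in~\cite{GJW}, we start from Tseitin equations on an expander.

Fix an explicit infinite family of $3$-regular graphs and a constant $\gamma>0$ such that $|\delta(W)|\ge\gamma|W|$ whenever $W$ contains at most half of the vertices~\cite{HLW}. Take a graph in the family with edge set $[n]$, and so with $2n/3$ vertices. Throughout, $n$ is sufficiently large and hidden constants depend only on $\gamma$. Set
\begin{equation}\label{eq:param}
k=\lfloor\gamma n/800\rfloor,\qquad h=64k,\qquad q=4n^4,\qquad m=n^{14},
\end{equation}
and fix a constant integer $\ell$ with $\ell^k\ge10\cdot24^n$. Note that $q^k=2^{\Omega(n\log n)}$.

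Choose bits $o_v$, one for each vertex, with odd sum. For $z\in\cube$ let
\[
\chi_v(z)=(-1)^{o_v}\prod_{i\in\delta(v)}z_i,\qquad \viol(z)=\sum_v\frac{1-\chi_v(z)}2 .
\]
A \emph{pointer} is an element $a\in[m]^n$, and a \emph{table} is an array $\sigma\in\{\pm1\}^{n\times m}$. We write $\sigma(a)=(\sigma_{i,a_i})_{i\in[n]}$, and we multiply sign vectors coordinatewise. The rows and the columns of $M$ are both indexed by pairs of a pointer and a table:
\begin{equation}\label{eq:M}
M_{(a,\tau),(b,\sigma)}=\viol\big(\sigma(a)\,\tau(b)\big).
\end{equation}

\subsection{From formulations to factorizations}

The IP has variables $x_{v,\alpha,\beta,j}$ for each vertex $v$, all $\alpha,\beta\in[m]^{\delta(v)}$ and $j\in\{0,1\}$. It also has variables $x'_{i,e}$ and $x''_{i,e}$ for $i\in[n]$ and $e\in[m]$. Thus $N=O(nm^6)=O(n^{85})$. The set $S$ is defined by the following equations modulo $2$:
\begin{align}
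\sum_{\alpha:\,\alpha_i=e}(x_{v,\alpha,\beta,0}+x_{v,\alpha,\beta,1})&\equiv x'_{i,e}&&\text{for all $v$, $\beta$, $i\in\delta(v)$ and $e\in[m]$,}\label{eq:sys1}\\
\sum_{\alpha}x_{v,\alpha,\beta,1}&\equiv o_v+\sum_{i\in\delta(v)}x''_{i,\beta_i}&&\text{for all $v$ and $\beta$.}\label{eq:sys2}
\end{align}

\begin{lemma}\label{lem:embed}
There are $x^{a,\tau}\in S$ and $c^{b,\sigma}\in\{0,1\}^N$ such that $c^{b,\sigma}x^{a,\tau}=M_{(a,\tau),(b,\sigma)}$. Moreover, $c^{b,\sigma}x$ is odd for every $x\in S$.
\end{lemma}
\begin{proof}
To define $x^{a,\tau}$, set $x'_{i,e}=\one\{a_i=e\}$ and $(-1)^{x''_{i,e}}=\tau_{i,e}$. Set $x_{v,\alpha,\beta,j}=1$ exactly when $\alpha=a_{\delta(v)}$ and $j$ is congruent to the right side of \eqref{eq:sys2}. This point satisfies \eqref{eq:sys1} and \eqref{eq:sys2}.

Let $c^{b,\sigma}$ be $1$ on $x_{v,\alpha,\beta,j}$ when $\beta=b_{\delta(v)}$ and $(-1)^j\prod_{i\in\delta(v)}\sigma_{i,\alpha_i}=-1$, and let it be $0$ on all other variables. Vertex $v$ contributes $1$ to $c^{b,\sigma}x^{a,\tau}$ if $\chi_v(\sigma(a)\tau(b))=-1$, and $0$ otherwise. This proves the first statement.

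Write $\sigma_{i,e}=(-1)^{f_{i,e}}$. For $x\in S$, equations \eqref{eq:sys1} and \eqref{eq:sys2} give
\[
c^{b,\sigma}x\equiv\sum_{v,\alpha,j}x_{v,\alpha,b_{\delta(v)},j}\Big(j+\sum_{i\in\delta(v)}f_{i,\alpha_i}\Big)
\equiv\sum_v o_v+\sum_v\sum_{i\in\delta(v)}\Big(x''_{i,b_i}+\sum_ef_{i,e}x'_{i,e}\Big).
\]
Every edge occurs twice in the last sum, so the total is odd.
\end{proof}

We use the following standard consequence of SDP duality~\cite{FMPTW,GPT}. Let $P\subseteq[0,1]^N$ be nonempty and as in \eqref{eq:lift}. After restricting all matrices to the span of the ranges of the feasible $Z$, some feasible $Z$ is positive definite. The dual optimum is then attained. So for every $c$ there is $B\succeq0$ with
\begin{equation}\label{eq:dual}
c\,L(Z)=\tr(ZB)+\inf_{x\in P}cx\qquad\text{for all feasible }Z.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:rank}]
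Let $P$ have size at most $2^n-3$. Add an upper bound on $\tr Z$, large enough to keep a preimage of every point of $S$. This gives a compact formulation $P'\subseteq P$ of size at most $2^n-2$. If no $c^{b,\sigma}$ vanishes at a point of $P'$, then all their minima over $P'$ are at least some $\varepsilon\in(0,1]$. By \eqref{eq:dual} and Lemma~\ref{lem:embed}, with one more diagonal entry for the constant term, $M-\varepsilon J$ has psd rank at most $2^n-1$. This contradicts Theorem~\ref{thm:rank}. So some $c^{b,\sigma}$ vanishes at a point of $P$, and by Lemma~\ref{lem:embed} it is at least $1$ on $S$.
\end{proof}

\subsection{The pseudo-expectation}

Functions on $\cube$ are multilinear polynomials in the monomials $z_I=\prod_{i\in I}z_i$. Expectations over finite sets are uniform unless stated otherwise. The next lemma is Grigoriev's construction~\cite{Grig}, in the form we need.

\begin{lemma}\label{lem:pseudo}
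There are a function $D:\cube\to[-2^n,2^n]$ and a linear map $f\mapsto\bar f$ on polynomials of degree at most $h$ with the following properties, where $\pE f=\E_z[Df]$.
\begin{enumerate}
\item[(a)] $\pE[fg]=\E_z[\bar f\bar g]$ whenever $f$ and $g$ have degree at most $h$.
\item[(b)] $\overline{z_I}=\pm z_{I^*}$ for a set $I^*$ with $|I^*|\le|I|$ and $\overline{z_{I^*}}=z_{I^*}$.
\item[(c)] $\bar1=1$ and $\overline{\viol}=0$. If $|I|\le h/2$ and $f=z_I\cdot\overline{z_I}$, then $\bar f=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a vertex set $W$ \emph{small} if it has at most half of the vertices and $|\delta(W)|\le2h$. By expansion and \eqref{eq:param}, a small set has at most a quarter of the vertices. Hence distinct small sets have distinct cuts. Let $\chi_W=\prod_{v\in W}\chi_v=\pm z_{\delta(W)}$ and $D=\sum_{W\text{ small}}\chi_W$.

For $|I|,|J|\le h$, write $I\sim J$ if $I\triangle J$ is the cut of a small set. This is an equivalence relation, since the symmetric difference of two small sets is small whenever its cut has at most $2h$ edges. Choose a representative of minimum size in each class. If $I^*$ represents $I$ and $I\triangle I^*=\delta(W)$ with $W$ small, put $\overline{z_I}=\chi_Wz_I$.

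If $I\not\sim J$, both sides of (a) vanish for $f=z_I$ and $g=z_J$. If $I\sim J$, then $\overline{z_I}\,\overline{z_J}=\chi_{W'}z_Iz_J$ is a constant sign for a small set $W'$, and $\pE[z_Iz_J]$ equals that sign. This proves (a), and (b) holds by construction. Finally, $\overline{\chi_W}=1$ for every small $W$ with $|\delta(W)|\le h$, which gives (c).
\end{proof}

We apply these notions entrywise to matrix polynomials, and $\|\cdot\|$ is the Frobenius norm. For $f$ of degree at most $h$ define the seminorm
\[
\|f\|_D^2=\pE\|f\|^2=\E_z\|\bar f\|^2 .
\]
We call $f$ \emph{null} if $\bar f=0$. By (a), if $f$ is null then $\pE[fg]=0$ for all $g$ of degree at most $h$. By (a) and (b), each nonzero coefficient of $\bar f$ has the form $\pE[z_If]$ with $|I|\le\deg f$.

\section{Three Lemmas on Low-Dimensional Data}\label{sec:tools}

\paragraph{Rebuilding a pointer from others.}
Let $a\in[m]^n$, let $B\in[m]^{n\times\ell}$ be an array, and let $\iota\in\{0,\dots,\ell\}^n$. The \emph{hybrid} $a^{B,\iota}$ is the pointer whose $i$-th coordinate is $a_i$ if $\iota_i=0$ and $B_{i,\iota_i}$ otherwise. Let $\mathcal I$ be the set of $\iota$ with at most $k$ zeros. Given a vector-valued map $U$ and a weight $w\ge0$ on $[m]^n$, we say that $B$ \emph{rebuilds} $a$ if
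\begin{equation}\label{eq:rebuild}
w(a)U(a)=\sum_{\iota\in\mathcal I}\psi_\iota\,w(a^{B,\iota})\,U(a^{B,\iota})\qquad\text{for some }\psi_\iota\in[-1,1].
\end{equation}
We need this for every $a$, with no exceptions. That is the purpose of the weight.

\begin{lemma}\label{lem:rebuild}
Let $U:[m]^n\to\R^R\setminus\{0\}$ with $R\le4^n$. There is a weight $w\ge0$, vanishing on less than a $3^{-n}$ fraction of the pointers, such that every $a$ is rebuilt by at least $9/10$ of the arrays.
\end{lemma}
\begin{proof}
We begin with an average statement.
\begin{claim}\label{cl:exchange}
For any weight, a random $B$ fails to rebuild a random $a$ with probability at most $3^{-n}/10$.
\end{claim}
\begin{proof}
Draw a random array in $[m]^{n\times(\ell+1)}$. Each selection of one position from every row gives a pointer, and hence a vector $wU$. Choose at most $R$ selections whose vectors form a basis of maximum volume for the span of all these vectors. By Cramer's rule, every one of the vectors is a combination of the basis with coefficients in $[-1,1]$.

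Now draw an independent random selection. Let $a$ be its pointer and let $B$ be the rest of the array. The pair $(a,B)$ is uniform. If each basis selection agrees with the random one in at most $k$ rows, then $B$ rebuilds $a$. This fails with probability at most $R\binom nk\ell^{-k}\le8^n\ell^{-k}\le3^{-n}/10$.
\end{proof}

Call $w$ \emph{stable} if every $a$ is rebuilt by at least $9/10$ of the arrays. The pointwise maximum of two stable weights is stable. So it suffices to show that every set $X$ of pointers of density at least $3^{-n}$ supports a nonzero stable weight. We use an argument from nonlinear Perron--Frobenius theory (compare~\cite{GG}).

Let $\Phi(w)(a)$ be the largest $\lambda\ge0$ such that $\lambda U(a)$ has the form of the right side of \eqref{eq:rebuild} for at least $9/10$ of the arrays. Then $w$ is stable if and only if $\Phi(w)\ge w$. The map $\Phi$ is monotone and positively homogeneous. It commutes with decreasing limits, because the coefficients $\psi_\iota$ range over a compact set. The same three properties hold for
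\[
\Psi(w)=\min\big(w,\max(\Phi(w),w/2)\big).
\]
The iterates $\Psi^j(\one_X)$ are positive on $X$ and decrease to a fixed point of $\Psi$. Every fixed point is stable.

Suppose the limit is zero. Choose $j_0$ with $\Psi^{j_0}(\one_X)\le\frac12\one_X$, and set
\[
\lambda=2^{-1/j_0},\qquad u=\min_{0\le j<j_0}\lambda^{-j}\Psi^j(\one_X).
\]
Then $u$ is positive on $X$, and $\Psi(u)\le\lambda\min_{1\le j\le j_0}\lambda^{-j}\Psi^j(\one_X)\le\lambda u$. Hence $\Phi(u)<u$ on $X$. So under the weight $u$, each $a\in X$ fails to be rebuilt by more than $1/10$ of the arrays. This contradicts Claim~\ref{cl:exchange}.
\end{proof}

\paragraph{Making averages exactly of low degree.}
In the next two lemmas $\omega$ ranges over $[q]^n$, and $\pi\in\{\pm1\}^{n\times q}$ is uniformly random. As before, $\pi(\omega)=(\pi_{i,\omega_i})_i$, and we put $\pi_I(\omega)=\prod_{i\in I}\pi_{i,\omega_i}$. The first lemma is a dimension count in the spirit of the rank method for span programs~\cite{Razb,RPRC}.

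\begin{lemma}\label{lem:exact}
Let $\mathcal U$ be a linear space of functions on $[q]^n$. For each $\pi$ there is $\mu:[q]^n\to\R$ such that
\begin{equation}\label{eq:sharp}
u^\#(s)=2^n\,\E_\omega\big[\mu(\omega)\,u(\omega)\,\one\{\pi(\omega)=s\}\big]
\end{equation}
has degree at most $k$ in $s$ for every $u\in\mathcal U$. Moreover, $\E_\pi\E_\omega(\mu-1)^2\le2^nq^{-k}\dim\mathcal U$.
\end{lemma}
\begin{proof}
Let $\mathcal W$ be spanned by the products $ug$, where $u\in\mathcal U$ and $g$ depends on at most $n-k$ coordinates. Then $\dim\mathcal W\le2^nq^{n-k}\dim\mathcal U$. Let $\Pi$ be the orthogonal projection onto $\mathcal W$, let $\zeta=\pi_{[n]}$, and put $\mu=1-\zeta\cdot\Pi\zeta$. The coefficient of $s_I$ in $u^\#$ is
\[
\E_\omega[\mu u\pi_I]=\E_\omega\big[(\zeta-\Pi\zeta)\cdot u\,\pi_{[n]\setminus I}\big],
\]
which is zero when $|I|>k$. Since $\E_\pi[\zeta(\omega)\zeta(\omega')]=\one\{\omega=\omega'\}$, we have $\E_\pi\E_\omega(\Pi\zeta)^2=q^{-n}\dim\mathcal W$.
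\end{proof}

\paragraph{Approximate positivity.}
The second lemma says that $D$ is almost nonnegative on squares from a fixed space. Statements of this kind drive the bounds in~\cite{LRS}, and Kothari and Lin~\cite{KL} used noise to reach exponential bounds. We give a short proof that uses random erasures.

\begin{lemma}\label{lem:positive}
Let $\mathcal G$ be a space of functions on $[q]^n$ of dimension $R$, and let $t\in\cube$. Define
\[
\beta(\pi)=\max\big\{-\E_\omega[D(\pi(\omega)t)\,G(\omega)^2]\;:\;G\in\mathcal G,\ \|G\|_\infty\le1\big\}\ge0 .
\]
Then $\E_\pi\beta\le4^{n+1}R^3q^{-h/4}$.
\end{lemma}
\begin{proof}
Choose $R$ evaluation points of maximum volume, and let $g(\omega)\in[-1,1]^R$ be the corresponding Lagrange basis of $\mathcal G$. A maximizer for $\pi$ is $\xi(\pi)^{\mathsf T}g$ with $\xi(\pi)\in[-1,1]^R$. Put $Q_0=\xi\xi^{\mathsf T}/R$, so that $0\preceq Q_0\preceq I$. For a matrix function $Q$ of $\pi$ write $\Gamma_\omega(Q)=\E_\pi[D(\pi(\omega)t)\,Q]$. Let $\nu(\omega)\ge0$ be least with $\Gamma_\omega(Q_0)\succeq-\nu(\omega)I$. Then
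\[
\E_\pi\beta=-R\,\E_\omega\big[g^{\mathsf T}\Gamma_\omega(Q_0)g\big]\le R^2\,\E_\omega\nu .
\]

Draw sets $[n]\times[q]=T_0\supseteq T_1\supseteq\dots\supseteq T_{n^2}$, keeping each element at each step independently with probability $\kappa=1-1/(2n^2)$. Let $Y_j$ be the conditional expectation of $Q_{j-1}$ given the entries of $\pi$ in $T_j$, and put $Q_j=4(Y_j-Y_j^2)$. By induction, all these matrices lie between $0$ and $I$.

View $\omega$ as the set $\{(i,\omega_i):i\in[n]\}$. The event $\omega\subseteq T_{n^2}$ has probability at least $2^{-n}$. On this event $\Gamma_\omega(Q_{j-1})=\Gamma_\omega(Y_j)=\Gamma_\omega(Y_j^2)+\frac14\Gamma_\omega(Q_j)$ for all $j$, so
\begin{equation}\label{eq:telescope}
\Gamma_\omega(Q_0)=\sum_{j=1}^{n^2}4^{1-j}\,\Gamma_\omega(Y_j^2)+4^{-n^2}\Gamma_\omega(Q_{n^2}).
\end{equation}
Split $Y_j=Y_j'+Y_j''$, where $Y_j''$ collects the monomials in $\pi$ that contain more than $h$ variables of $\omega$. By Lemma~\ref{lem:pseudo}(a) we have $\Gamma_\omega(Y_j'^2)\succeq0$. Let $e_j^2=\E_\pi\|Y_j''\|^2$. Since $Y_j^2-Y_j'^2=Y_jY_j''+Y_j''Y_j'$, Cauchy--Schwarz gives
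\begin{equation}\label{eq:oneterm}
\Gamma_\omega(Y_j^2)\succeq-2^{n+1}\sqrt R\,e_j\,I .
\end{equation}

Now let $\omega$ be uniform and independent of the sets. The function $Q_{j-1}$ is fixed before $T_j$ is drawn. One of its monomials, of degree $d$, survives in $Y_j''$ with probability at most
\[
\kappa^d\binom dhq^{-h}\le(1-\kappa)^{-h}q^{-h}=q^{-h/2}.
\]
By Parseval, $\E\,e_j^2\le Rq^{-h/2}$. Combining this with \eqref{eq:telescope} and \eqref{eq:oneterm},
\[
2^{-n}\,\E_\omega\nu\le\tfrac43\cdot2^{n+1}Rq^{-h/4}+2^n4^{-n^2}\le2^{n+2}Rq^{-h/4}.\qedhere
\]
\end{proof}

\section{Extending Factors to Polynomials}\label{sec:extend}

In this section we combine the three lemmas into a statement about one side of a factorization.

\begin{proposition}\label{prop:side}
There is a distribution on tables $\sigma$ with the following property. Let $r\le2^n$ and let $U:[m]^n\to\R^{r\times r}\setminus\{0\}$ be any map. With probability at least $2/3$ there are a weight $w\ge0$ and matrix polynomials $\bU_a(s)$ of degree at most $2k$, one for each pointer $a$, such that:
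\begin{enumerate}
\item[(i)] Every $s\in\cube$ equals $\sigma(a)$ for some $a$ with $w(a)>0$.
\item[(ii)] For all $a$ we have $\bU_a(\sigma(a))=w(a)U(a)$. For all $a$ and $s$ there are numbers $\lambda_{a'}$ with
\[
\bU_a(s)=\sum_{a':\,\sigma(a')=s}\lambda_{a'}\,w(a')U(a'),\qquad\sum_{a'}|\lambda_{a'}|\le2^{O(n)}.
\]
\item[(iii)] Let $t\in\cube$, $C\ge0$ and $V\in\R^{r\times r}$ satisfy $\|U(a')V\|^2=C\viol(\sigma(a')t)$ for all $a'$. Let $\widetilde V(z)$ have degree at most $4k$, and suppose $\widetilde V-V$ is null. Then for all $a$,
\[
\|\bU_a(tz)\,V\|_D\le2^{O(n)}q^{-k/4}\,\max_{a'}\big\|w(a')U(a')\,\widetilde V(\sigma(a')t)\big\| .
\]
\end{enumerate}
\end{proposition}

\paragraph{Drawing the table.}
A \emph{group} consists of a block of $\ell$ independent uniform elements of $[m]$ for each $(i,j)\in[n]\times[q]$, together with an independent uniform $\pi\in\{\pm1\}^{n\times q}$. Draw $n^2$ independent groups. Start with the table $\sigma_{i,e}=(-1)^e$.

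With probability $1-O(1/n)$, for every $i$ the $n^2q\ell$ elements drawn for coordinate $i$ are distinct. In that case, for each group and each element $e$ of its block $(i,j)$, overwrite $\sigma_{i,e}$ with $\pi_{i,j}$. This defines the distribution, and it does not depend on $U$.

Take $w$ from Lemma~\ref{lem:rebuild}. It depends only on $U$. In each row of $\sigma$ both signs occur more than $m/3$ times. So each set $\{a:\sigma(a)=s\}$ has density more than $3^{-n}$, and (i) follows.

\paragraph{Finding a good group.}
Fix a pointer $a$ and one group. For $\omega\in[q]^n$, the blocks $(i,\omega_i)$ form a uniformly random array $B^\omega$. Write $a^{\omega,\iota}$ for its hybrids with $a$. If $B^\omega$ rebuilds $a$, put $\theta(\omega)=1$ and let $\psi_\iota(\omega)$ be coefficients as in \eqref{eq:rebuild}. Otherwise put $\theta(\omega)=\psi_\iota(\omega)=0$. Let $w_\iota(\omega)=w(a^{\omega,\iota})$ and $A_\iota(\omega)=w_\iota(\omega)U(a^{\omega,\iota})$. Then
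\begin{equation}\label{eq:sum}
\sum_{\iota\in\mathcal I}\psi_\iota(\omega)A_\iota(\omega)=\theta(\omega)\,w(a)U(a).
\end{equation}

Let $\mathcal U$ be spanned by $\psi_\iota$, $w_\iota^2$, and the entries of $A_\iota$, $\psi_\iota A_\iota$ and $A_\iota^{\mathsf T}A_\iota$, for all $\iota\in\mathcal I$. Let $\mathcal G$ be spanned by the products of a member of $\mathcal U$ with a function of at most $5k$ coordinates of $\omega$. Then $\dim\mathcal U\le2^{O(n)}$ and $\dim\mathcal G\le2^{O(n)}q^{5k}$. None of $\theta$, $\mathcal U$, $\mathcal G$ depends on $\pi$. Take $\mu$ from Lemma~\ref{lem:exact}, and define $u^\#$ by \eqref{eq:sharp} for every function $u$.

Call the group \emph{good for $a$} if:
\begin{enumerate}
\item[(G1)] $\E_\omega\theta\ge1/2$ and $\sum_{I\ne\emptyset}|\E_\omega[\theta\pi_I]|\le1/8$;
\item[(G2)] $\E_\omega|\mu-1|\le2^{O(n)}q^{-k/2}$;
\item[(G3)] $\E_\omega[D(\pi(\omega)t)G^2]\ge-2^{O(n)}q^{-k}\|G\|_\infty^2$ for all $t\in\cube$ and $G\in\mathcal G$.
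\end{enumerate}
We bound each failure probability by Markov's inequality. The first part of (G1) fails with probability at most $1/5$. Since $\E_\pi(\E_\omega[\theta\pi_I])^2\le q^{-|I|}$, the sum in (G1) has mean at most $(1+q^{-1/2})^n-1\le1/n$. With suitable constants, (G2) fails with probability at most $1/20$, by Lemma~\ref{lem:exact}. So does (G3), by Lemma~\ref{lem:positive} summed over all $t$, because $15k-h/4=-k$. Hence a group is good for $a$ with probability at least $1/2$.

The probability that some pointer has no good group is at most $m^n2^{-n^2}=o(1)$. So with probability at least $2/3$ the drawn elements are distinct and every pointer has a good group. Assume this from now on, and for each $a$ use a group that is good for it.

\paragraph{Constructing the polynomials.}
Let $e_\iota(s)$ be the indicator that $s$ agrees with $\sigma(a)$ on $\{i:\iota_i=0\}$. It has degree at most $k$. By the construction of $\sigma$,
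\begin{equation}\label{eq:fiber}
e_\iota(\pi(\omega))=1\quad\Longrightarrow\quad\sigma(a^{\omega,\iota})=\pi(\omega).
\end{equation}
Let $\Theta=\theta^\#(\sigma(a))$. By (G1) and (G2), $\Theta\ge\frac12-\frac18-2^n\E_\omega|\mu-1|\ge\frac14$. Define
\begin{equation}\label{eq:section}
\bU_a(s)=\frac1\Theta\sum_{\iota\in\mathcal I}e_\iota(s)\,(\psi_\iota A_\iota)^\#(s).
\end{equation}
This has degree at most $2k$. At $s=\sigma(a)$ all $e_\iota$ equal $1$, so \eqref{eq:sum} gives $\bU_a(\sigma(a))=w(a)U(a)$. By \eqref{eq:fiber}, $\bU_a(s)$ is a combination of matrices $w(a')U(a')$ with $\sigma(a')=s$. The absolute values of the coefficients sum to at most $4(\ell+1)^n2^n\E_\omega|\mu|=2^{O(n)}$. This proves (ii).

\paragraph{Proving the estimate.}
Let $t,C,V,\widetilde V$ be as in (iii), and let $\rho$ be the maximum on the right side there. Define
\[
\Lambda(f)=\E_\omega\big[\mu(\omega)\,D(\pi(\omega)t)\,f(\omega)\big].
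\]
Directly from \eqref{eq:sharp}, for any functions $u$ on $[q]^n$ and $g$ on $\cube$,
\begin{equation}\label{eq:transfer}
\Lambda\big(u(\omega)\,g(\pi(\omega)t)\big)=\pE\big[u^\#(tz)\,g(z)\big].
\end{equation}
By (G2) and (G3) there is $\eta=2^{O(n)}q^{-k/2}\le1$ such that
\begin{equation}\label{eq:almost}
\Lambda(G^2)\ge-\eta\|G\|_\infty^2\qquad\text{for all }G\in\mathcal G .
\end{equation}

Fix $\iota\in\mathcal I$ and put $H(\omega)=e_\iota(\pi(\omega))\,A_\iota(\omega)\,\widetilde V(\pi(\omega)t)$. The entries of $H$ lie in $\mathcal G$. By \eqref{eq:fiber}, $\|H(\omega)\|\le\rho$ for all $\omega$.

\begin{claim}\label{cl:zero}
We have $\Lambda(\|H\|^2)=0$.
\end{claim}
\begin{proof}
Let $Y(z)=e_\iota(tz)\,(A_\iota^{\mathsf T}A_\iota)^\#(tz)$, which has degree at most $2k$. By \eqref{eq:transfer}, $\Lambda(\|H\|^2)=\pE\tr(\widetilde V^{\mathsf T}Y\widetilde V)$. Since $\widetilde V-V$ is null and $6k\le h$, we may replace the two copies of $\widetilde V$ by $V$, one at a time. Using \eqref{eq:transfer}, \eqref{eq:fiber} and the hypothesis on $V$, we obtain
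\[
\Lambda(\|H\|^2)=\Lambda\big(e_\iota(\pi(\omega))\,\|A_\iota V\|^2\big)=C\,\pE\big[e_\iota(tz)\,(w_\iota^2)^\#(tz)\,\viol(z)\big].
\]
This is zero because $\viol$ is null.
\end{proof}

Let $H_0$ be an entry of $H$. Applying \eqref{eq:almost} to the other entries, Claim~\ref{cl:zero} gives $\Lambda(H_0^2)\le r^2\eta\rho^2$. For $|I|\le2k$ let $\phi=t_I\,\pi_I\,\psi_\iota\in\mathcal G$. Then $|\phi|\le1$ and $\Lambda(\phi^2)\le2^{n+1}$. Applying \eqref{eq:almost} to $H_0\pm\rho\sqrt\eta\,\phi$ gives
\[
2\rho\sqrt\eta\,|\Lambda(H_0\phi)|\le(4+r^2+2^{n+1})\,\eta\rho^2 .
\]
Hence $|\Lambda(H_0\phi)|\le2^{O(n)}\sqrt\eta\,\rho$. This also holds if $\rho=0$, since then $H=0$. On the other hand, by \eqref{eq:transfer} and the fact that $\widetilde V-V$ is null,
\[
\Lambda(H\phi)=\pE\big[z_I\,e_\iota(tz)\,(\psi_\iota A_\iota)^\#(tz)\,V\big].
\]
Sum over $\iota$ and use \eqref{eq:section}. For $|I|\le2k$, every entry of $\pE[z_I\,\bU_a(tz)V]$ is at most $2^{O(n)}\sqrt\eta\,\rho$ in absolute value. These matrices include all nonzero coefficients of $\overline{\bU_a(tz)V}$, so (iii) follows. This concludes the proof of Proposition~\ref{prop:side}.

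\section{The Lower Bound at Every Shift}\label{sec:proof}

In this section we prove Theorem~\ref{thm:rank}. Suppose that $M-\varepsilon J$ has psd rank $r-1$ with $r\le2^n$, and let $A_{a,\tau}$ and $B_{b,\sigma}$ be the factors. Put
\[
U(a,\tau)=\diag\big(A_{a,\tau}^{1/2},\,1\big),\qquad V(b,\sigma)=\diag\big(B_{b,\sigma}^{1/2},\,\sqrt\varepsilon\big).
\]
These matrices are nonzero, and
\begin{equation}\label{eq:sos}
\|U(a,\tau)V(b,\sigma)\|^2=\viol(\sigma(a)\tau(b)).
\end{equation}

\paragraph{Fixing the tables.}
Draw $\sigma$ and $\tau$ independently from the distribution of Proposition~\ref{prop:side}. For each fixed $\tau$, the conclusion holds for $\sigma$ and $U(\cdot,\tau)$ with probability at least $2/3$. For each fixed $\sigma$, it holds for $\tau$ and $V(\cdot,\sigma)$ with probability at least $2/3$. So some pair $(\sigma,\tau)$ has both properties.

Fix such a pair and write $U(a)$ and $V(b)$ for the factors. Let $w,\bU_a$ and $w',\bV_b$ be the resulting weights and polynomials. Define
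\begin{equation}\label{eq:p}
p^2=\max_{a,b}\ \E_s\,\|\bU_a(s)\bV_b(sz)\|_D^2=\max_{a,b}\ \E_t\,\|\bU_a(tz)\bV_b(t)\|_D^2 .
\end{equation}
The seminorms are taken in the variable $z$. The two expressions agree by the substitution $t=sz$ for each fixed $z$.

\paragraph{Removing the null part of a column.}

\begin{lemma}\label{lem:reduce}
Let $b$ be a pointer and let $t=\tau(b)$. There is $\widetilde V_b(z)$ of degree at most $4k$ such that $\widetilde V_b-w'(b)V(b)$ is null and
\[
\big\|w(a)U(a)\,\widetilde V_b(\sigma(a)t)\big\|\le2^np\qquad\text{for all }a .
\]
\end{lemma}
\begin{proof}
Write $\bV_b(y)=\sum_{|I|\le2k}y_IV_I$ and define
\[
\widetilde V_b(z)=\sum_I t_I\,z_I\,\overline{z_I}\;V_I .
\]
By Lemma~\ref{lem:pseudo}(c), this differs by a null polynomial from $\sum_It_IV_I=\bV_b(t)=w'(b)V(b)$.

Let $s=\sigma(a)$ and $f(z)=\bU_a(s)\bV_b(sz)=w(a)U(a)\sum_Is_Iz_IV_I$. At the point $z=st$ we have $t_Iz_I=s_I$. Therefore
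\[
w(a)U(a)\,\widetilde V_b(st)=\bar f(st).
\]
Each value of $\|\bar f\|$ is at most $2^{n/2}\|f\|_D$. Also $\|f\|_D\le2^{n/2}p$, because $\|f\|_D^2$ is one of the $2^n$ nonnegative terms of an average in \eqref{eq:p}.
\end{proof}

\paragraph{Closing the estimate.}
By \eqref{eq:sos} we may apply Proposition~\ref{prop:side}(iii) with $t=\tau(b')$, $V=w'(b')V(b')$, $C=w'(b')^2$ and $\widetilde V=\widetilde V_{b'}$. With Lemma~\ref{lem:reduce}, this gives
\[
\big\|\bU_a(\tau(b')z)\,w'(b')V(b')\big\|_D\le2^{O(n)}q^{-k/4}\,p\qquad\text{for all }a,b'.
\]
By Proposition~\ref{prop:side}(ii), $\bV_b(t)$ is a combination of the matrices $w'(b')V(b')$ with $\tau(b')=t$, and the absolute values of the coefficients sum to at most $2^{O(n)}$. By the triangle inequality,
\[
\|\bU_a(tz)\bV_b(t)\|_D\le2^{O(n)}q^{-k/4}\,p\qquad\text{for all }a,b,t .
\]
The hidden constants do not depend on $\varepsilon$ or on the factors, and $q^{k/4}=2^{\Omega(n\log n)}$. So \eqref{eq:p} gives $p\le p/2$, that is, $p=0$.

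Choose $b$ with $w'(b)>0$, and let $g(z)$ be the bottom right entry of $\widetilde V_b(z)$. The last row of $U(a)$ is $(0,\dots,0,1)$. Thus Lemma~\ref{lem:reduce} with $p=0$ gives $w(a)\,g(\sigma(a)\tau(b))=0$ for all $a$. By Proposition~\ref{prop:side}(i), $g$ vanishes on the whole cube. But $g-w'(b)\sqrt\varepsilon$ is null, so a nonzero constant is null. This contradicts $\bar1=1$, and proves Theorems~\ref{thm:rank} and~\ref{thm:main}. \qed

\section{Proofs of the Applications}\label{sec:apps}

\begin{proof}[Proof of Corollary~\ref{cor:tsp}]
The set $S$ is a coordinate projection of the satisfying assignments of a 3-CNF formula of size polynomial in $N$. We use the standard reduction from 3-SAT to Hamiltonian cycle, in the form used in~\cite{FMPTW}. It gives a graph of polynomial size with one marked edge for each variable, such that the restrictions of the tours to the marked edges are exactly the satisfying assignments. Hence there is a graph $\Gamma$ on $\nu=N^{O(1)}$ vertices whose tours project onto $S$.

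Let $P$ be a formulation of the tours on these $\nu$ cities, of size at most $2^n-3$. Set the variables of the non-edges of $\Gamma$ to zero and project. The result is a formulation of $S$ of no larger size. Take $c$ from Theorem~\ref{thm:main}, and extend it by $1$ on the non-edges of $\Gamma$ and by $0$ on the remaining edges. Every tour costs at least $1$, and some point of $P$ costs $0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:union}]
Let $g$ be the gap and let $\varepsilon=1/g$. By Lemma~\ref{lem:embed}, every $c^{b,\sigma}$ is at least $\varepsilon$ on every $P_j$. Assign each row $(a,\tau)$ to a set $P_j$ that contains $x^{a,\tau}$. By \eqref{eq:dual}, the rows of $M-\varepsilon J$ assigned to $P_j$ form a matrix of psd rank at most $r+1$. Placing these factorizations in diagonal blocks shows that $M-\varepsilon J$ has psd rank at most $K(r+1)$. Now apply Theorem~\ref{thm:rank}.
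\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:monotone}]
Gaussian elimination computes $f$. Let $P$ be a program for $f$ of size $r$. Then $(P+\R^N_{\ge0})\cap[0,1]^N$ is a formulation of $S$ of size at most $r+2N$. If $r+2N\le2^n-3$, Theorem~\ref{thm:main} gives $c\in\{0,1\}^N$ that vanishes at a point of $P$ and at no point of $S$. Then $\one-c$ dominates a point of $P$ although $f(\one-c)=0$, a contradiction.
\end{proof}

\section{Concluding Remarks}

A finite integrality gap is sufficient for finding feasible solutions~\cite{CHP}. Theorem~\ref{thm:main} shows that, even for an easy feasibility problem, it can take a semidefinite formulation of exponential size to achieve one. The theorem concerns one formulation that serves all nonnegative costs. It does not restrict methods that generate constraints after seeing the objective, and it says nothing about metric costs.

We have not optimized the exponent $1/85$, and we do not know whether the bound can be raised to $2^{\Omega(N)}$. We also leave open whether minimum-cost perfect matching has a compact semidefinite formulation with finite gap. Our proof uses two tables, each hidden from the pointer that reads it, and we do not know how to find this structure in matchings and odd cuts.

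\begin{thebibliography}{99}\small
\bibitem{BFPS} G.~Braun, S.~Fiorini, S.~Pokutta, and D.~Steurer. Approximation limits of linear programs (beyond hierarchies). \emph{Math. Oper. Res.}, 2015.
\bibitem{CHP} R.~Carr, A.~Haddadan, and C.~A. Phillips. Fractional Decomposition Tree Algorithm: A tool for studying the integrality gap of Integer Programs. arXiv:2006.06957, 2020.
\bibitem{CV} R.~Carr and S.~Vempala. On the Held--Karp relaxation for the asymmetric and symmetric traveling salesman problems. \emph{Math. Program.}, 2004.
\bibitem{FMPTW} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de~Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM}, 2015.
\bibitem{GG} S.~Gaubert and J.~Gunawardena. The Perron--Frobenius theorem for homogeneous, monotone functions. \emph{Trans. Amer. Math. Soc.}, 2004.
\bibitem{Goemans} M.~X. Goemans. Worst-case comparison of valid inequalities for the TSP. \emph{Math. Program.}, 1995.
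\bibitem{GJW} M.~G\"o\"os, R.~Jain, and T.~Watson. Extension complexity of independent set polytopes. \emph{SIAM J. Comput.}, 2018.
\bibitem{GPT} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 2013.
\bibitem{Grig} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.}, 2001.
\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 2006.
\bibitem{Hrubes} P.~Hrube\v s. On $\epsilon$-sensitive monotone computations. \emph{Comput. Complexity}, 2020.
\bibitem{KL} P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
\bibitem{KMR} P.~K. Kothari, R.~Meka, and P.~Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. \emph{STOC}, 2017.
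\bibitem{LRS} J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015.
\bibitem{OP} M.~de~Oliveira Oliveira and P.~Pudl\'ak. Representations of monotone Boolean functions by linear programs. \emph{ACM Trans. Comput. Theory}, 2019.
\bibitem{Part} F.~Part. Nonnegative rank bounds for the algebraic monotone calculus. arXiv:2611.01055, 2026.
\bibitem{PP} N.~Pelleriti and S.~Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
\bibitem{Razb} A.~A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. \emph{Combinatorica}, 1990.
\bibitem{RPRC} R.~Robere, T.~Pitassi, B.~Rossman, and S.~A. Cook. Exponential lower bounds for monotone span programs. \emph{FOCS}, 2016.
\bibitem{SG} S.~Sahni and T.~Gonzalez. P-complete approximation problems. \emph{J. ACM}, 1976.
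\bibitem{Shesh} K.~Sheshadri. Exponential lower bounds for DAG-like Lov\'asz--Schrijver proofs with squares. arXiv:2607.23471, 2026.
\bibitem{Yann} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 1991.
\end{thebibliography}

\end{document}
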